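\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}
\title{A converse to Smale's $\gamma$-theorem: the convergence radius of inexact Newton methods for every analytic operator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the convergence radius of the inexact Newton method at a simple zero of an arbitrary complex analytic operator, up to a factor that depends only on the forcing term. The radius is comparable to the reciprocal of Smale's invariant $\gamma$, unless the boundary of the domain is nearer. The factor does not depend on the operator, the dimension or the norm. Hence the analysis under a majorant condition, whose optimality has so far been understood in the worst case, has the correct order for each individual analytic equation. The corresponding statement for the exact Newton method is false.\\

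\noindent
{\sc AMSC:} 65H10, 49M15, 32H50.
\end{abstract}

\section{Introduction}\label{sec:int}
Consider the nonlinear equation
\[
F(x)=0,
\]
where $F$ is continuously differentiable on an open subset $\Omega$ of a finite-dimensional normed space, and let $x_*$ be a solution at which $F'(x_*)$ is invertible. In practice the linear systems of Newton's method are solved only approximately. This leads to the inexact Newton method
\begin{equation}\label{eq:in}
x_{k+1}=x_k+S_k,\qquad F'(x_k)S_k=-F(x_k)+r_k,\qquad \|P_kr_k\|\le\theta\|P_kF(x_k)\|,
\end{equation}
with a forcing term $0<\theta<1$ and invertible preconditioners $P_k$. There are two classical tests for the residual:
\[
\text{{\bf (A)}}\quad P_k=F'(x_k)^{-1},\qquad\qquad \text{{\bf (R)}}\quad P_k=I.
\]
The affine invariant test (A), studied by Ypma \cite{Y84}, allows a relative error $\theta$ in the Newton step. The test (R) is the original one of Dembo, Eisenstat and Steihaug \cite{DES}. They proved local linear convergence in the norm $\|y\|_*=\|F'(x_*)y\|$, without estimating the neighborhood. General preconditioners were treated by Morini \cite{M99}. The \emph{convergence radius} is the radius of the largest ball around $x_*$ from which all sequences \eqref{eq:in} are well defined and converge to $x_*$.

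Many lower bounds for this radius are known. For the exact method, the radius is at least $2/(3K)$ under an affine invariant Lipschitz condition with constant $K$ \cite{TW79}. For analytic $F$, Smale's $\gamma$-theorem \cite{S86,BCSS,Mal} gives a constant multiple of $1/\gamma$, where
\[
\gamma:=\sup_{k\ge2}\left\|\frac{F'(x_*)^{-1}F^{(k)}(x_*)}{k!}\right\|^{1/(k-1)}.
\]
Wang \cite{W00} unified these results, and Chen and Li \cite{CL06} extended his approach to inexact methods. Ferreira and Gon\c{c}alves \cite{FG} gave a radius for inexact Newton-like methods in terms of a majorant function, which covers the Lipschitz, Smale and Nesterov--Nemirovskii conditions. See \cite{FS} for the semilocal theory.

Several of these bounds are called optimal \cite{TW79,W00,F11}. This means that \emph{some} operator satisfying the hypothesis attains the bound. It does not say whether the bound is close to the convergence radius of the equation one has to solve. For the exact method it need not be. The operator
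\begin{equation}\label{eq:shear}
F(z_1,z_2)=(z_1,\;z_2+z_1^2)
\end{equation}
has $\gamma=1$, and Newton's method finds its zero in two steps from every point of $\C^2$. In one variable, Smale \cite{S81} bounded $\gamma$ from above by means of the theory of univalent functions. But maps such as \eqref{eq:shear} rule out bounds of Koebe--Bieberbach type in several variables, as Cartan observed \cite{Car}. A further difficulty is that a convergent sequence may first travel far from $x_*$, so that the radius depends on the global behavior of $F$.

We show that any positive forcing term changes the situation. For every holomorphic $F:\C^n\to\C^n$ and every norm, the convergence radius $\rho$ under the test (A) satisfies
\begin{equation}\label{eq:intro}
\frac{1-\theta}{6\gamma}\;\le\;\rho\;\le\;\frac{100}{\theta\gamma}.
\end{equation}
The first inequality is contained in \cite{FG}. The second is a converse to the $\gamma$-theorem, and its order $1/\theta$ is sharp. A modification of $\gamma$ removes the factor $1-\theta$ from the gap. We prove a two-sided estimate for the test (R) as well. It follows that, for an analytic equation, no analysis can enlarge the radius obtainable from \cite{FG} by more than a constant multiple of $1/\theta$. To our knowledge, no upper bound of this kind, valid for each operator in several variables, was known.

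The proof rests on the fact that the set of good initial points is pseudoconvex. The admissible errors fill a ball, so the distance from a Newton iterate to the boundary of this set dominates the size of the step. By Oka's lemma, a single bad initial point then bounds the steps on a whole ball. Pseudoconvexity of Fatou components of a single holomorphic map is classical; see, for instance, \cite{U94}. In linear control theory it is also known that robustness under complex perturbations is governed by norms, while robustness under real ones need not be \cite{HP}.

Section~\ref{sec:not} fixes the notation and recalls the classical results that we use. The main theorem is stated in Section~\ref{sec:main}. We study the set of good initial points in Section~\ref{sec:basin}, relate it to the Taylor coefficients in Section~\ref{sec:coef}, and complete the proof in Section~\ref{sec:proof}. Section~\ref{sec:special} contains applications, and Section~\ref{sec:final} discusses the limits of the result.

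\subsection{Notations and auxiliary results}\label{sec:not}
We fix an arbitrary complex norm on $\C^n$ and use the induced norms for linear and multilinear maps. Open and closed balls are written $B(a,t)$ and $B[a,t]$, and $\mathbb D$ is the open unit disc of $\C$. We set $1/0=\infty$ and $1/\infty=0$. A linear functional $\ell$ is \emph{norming} for a unit vector $v$ if $\|\ell\|=\ell(v)=1$.

If $\Phi$ is holomorphic near $0$, then $\Phi_k$ is its homogeneous part of degree $k$, and $\|\Phi_k\|$ is the norm of the symmetric $k$-linear map $\Phi^{(k)}(0)/k!$. For $0\le\theta<1$ let
\[
\gamma_\theta(\Phi):=\sup_{k\ge2}\left(\frac{\|\Phi_k\|}{1-\theta}\right)^{1/(k-1)},
\qquad\text{so that}\qquad
\gamma_0(\Phi)\le\gamma_\theta(\Phi)\le\frac{\gamma_0(\Phi)}{1-\theta}.
\]
These numbers are finite by Cauchy's estimates. We recall that $\log\|\psi\|$ is subharmonic whenever $\psi$ is a holomorphic vector function of one variable.

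An open set is \emph{pseudoconvex} if it has a continuous plurisubharmonic exhaustion function. It need not be connected. All convex open sets and all open subsets of $\C$ are pseudoconvex.

\begin{proposition}\label{pr:oka}
The following statements hold.
\begin{itemize}
\item[{\bf i)}] (Oka's lemma) An open set $W\subsetneq\C^m$ is pseudoconvex if and only if the function $-\log\operatorname{dist}(\cdot,\C^m\setminus W)$ is plurisubharmonic on $W$. The distance may be taken in any complex norm.
\item[{\bf ii)}] An open set that is an intersection, or the union of an increasing sequence, of pseudoconvex open sets is pseudoconvex.
\item[{\bf iii)}] If $D$ and $W\subseteq\C^m$ are pseudoconvex and $\Phi:D\to\C^m$ is holomorphic, then $\Phi^{-1}(W)$ is pseudoconvex.
\item[{\bf iv)}] Let $U\subseteq\C^n$ be open, and let $W\subseteq\C^n\times\C$ be pseudoconvex with $U\times\{0\}\subset W$. Put $R(x):=\sup\{t:(x,\lambda)\in W\text{ for all }|\lambda|<t\}$. Then $-\log R$ is plurisubharmonic on $U$, the value $-\infty$ being allowed.
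\end{itemize}
\end{proposition}
\begin{proof}
For item {\bf i} and for intersections, see Theorems 2.6.7 and 2.6.9 of \cite{Hor}. Increasing unions are covered by item {\bf i}, since decreasing limits of plurisubharmonic functions are plurisubharmonic. In item {\bf iii}, if $\phi_D$ and $\phi_W$ are exhaustion functions, take $\max\{\phi_D,\phi_W\circ\Phi\}$. In item {\bf iv}, the distance from $(x,0)$ to the complement of $W$ in the norm $j\|x\|+|\lambda|$ increases to $R(x)$ as $j\to\infty$, so item {\bf i} applies.
\end{proof}

\begin{proposition}\label{pr:harris}
Let $Q:\C^n\to\C^n$ be a homogeneous polynomial of degree $k\ge2$. Then
\begin{align}
\|Q\|&\le\frac{k^k}{k!}\sup_{\|v\|=1}\|Q(v)\|\le e^{k-1}\sup_{\|v\|=1}\|Q(v)\|,\label{eq:pol}\\
\|Q\|&\le 8^{k-1}\sup\{|\ell(Q(v))|:\ \|v\|=1,\ \ell\text{ norming for }v\}.\label{eq:num}
\end{align}
\end{proposition}
\begin{proof}
Inequality \eqref{eq:pol} is the standard polarization estimate. By a theorem of Harris \cite{Har}, $\sup_{\|v\|=1}\|Q(v)\|$ is at most $k^{k/(k-1)}$ times the supremum in \eqref{eq:num}. The product $k^{k/(k-1)}k^k/k!$ equals $8$ for $k=2$. For $k\ge3$ it is at most $2ke^{k-1}\le8^{k-1}$.
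\end{proof}

\begin{proposition}\label{pr:sp}
If $g$ is holomorphic on $\mathbb D$ and $|g|\le1$, then
\[
|g'(\zeta)|\le\frac{1-|g(\zeta)|^2}{1-|\zeta|},\qquad
|g(\zeta)-g(0)|\le\frac{|\zeta|}{1-|\zeta|}\min\{1-|g(0)|^2,\;1-|g(\zeta)|^2\}.
\]
\end{proposition}
\begin{proof}
The Schwarz--Pick lemma gives the first inequality, as well as $|g(\zeta)-g(0)|\le|\zeta|\,|1-\overline{g(\zeta)}g(0)|$. Now use $|1-\bar ab|\le1-|a|^2+|a-b|$, valid for $|a|,|b|\le1$, in both orders.
\end{proof}

\section{The convergence radius of the inexact Newton method}\label{sec:main}
Let $F:\Omega\to\C^n$ be holomorphic and let $D:=\{x\in\Omega:\det F'(x)\ne0\}$. Fix $\theta$ and one of the two tests. The \emph{basin} $U$ is the set of $x_0\in D$ such that, for every choice of admissible residuals, the sequence \eqref{eq:in} stays in $D$ and converges to $x_*$. No rate and no monotonicity are required. The convergence radius is
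\[
\rho:=\sup\{t\ge0:B(x_*,t)\subset U\}.
\]

\begin{theorem}\label{th:main}
Let $\Omega\subseteq\C^n$ be a pseudoconvex open set and let $F:\Omega\to\C^n$ be holomorphic. Suppose that $F(x_*)=0$ and that $F'(x_*)$ is invertible. For $0<\theta<1$ let
\[
\kappa:=\sup\{t>0:B(x_*,t)\subset\Omega\},\qquad
\gamma_\theta:=\sup_{k\ge2}\left\|\frac{F'(x_*)^{-1}F^{(k)}(x_*)}{(1-\theta)\,k!}\right\|^{1/(k-1)}.
\]
\begin{itemize}
\item[{\bf i)}] Under the test {\rm(A)},
\[
\min\left\{\kappa,\frac1{6\gamma_\theta}\right\}\le\rho\le
\min\left\{\kappa,\;\frac{100}{\theta\,\gamma},\;\frac{3000}{\theta\,\gamma_\theta}\right\}.
\]
\item[{\bf ii)}] Under the test {\rm(R)}, with $\rho$, $\kappa$ and $\gamma_\theta$ computed in the norm $\|y\|_*=\|F'(x_*)y\|$,
\[
\min\left\{\kappa,\frac1{6\gamma_\theta}\right\}\le\rho\le
\min\left\{\kappa,\;\frac{1400\log(e/\theta)}{\theta^2\,\gamma_\theta}\right\}.
\]
\item[{\bf iii)}] In either case, let $v$ be a unit vector for the norm in which $\rho$ is computed. If $x_*+\zeta v\in U$ for all complex $\zeta$ with $|\zeta|<t$, then $\rho\ge\theta t$.
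\end{itemize}
\end{theorem}

\begin{remark}
For all $\theta\in[1/2,1)$ the theorem says that $\rho$ equals $\min\{\kappa,1/\gamma_\theta\}$ up to absolute constants. By item {\bf iii}, convergence from one complex disc, in any direction, implies convergence from a full ball of comparable radius. The hypothesis on $\Omega$ covers entire operators, operators on convex sets, and rational operators on the complement of the zero set of their denominators.
\end{remark}

The upper bounds need several preliminary results. From now on we write
\[
\epsilon:=1-\theta,\qquad\Lambda:=\log(e/\theta).
\]
The inequality $\log(1/\theta)\le\epsilon/\theta$ gives $1\le\Lambda\le1/\theta$ and $\log(1/\theta)\le\epsilon\Lambda$.

\subsection{The basin of convergence}\label{sec:basin}
Translate $x_*$ to $0$ and replace $F$ by $F'(0)^{-1}F$. Under the test (R), also replace the norm by $\|\cdot\|_*$. The admissible steps do not change, so we may assume that
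\begin{equation}\label{eq:norm}
x_*=0,\qquad F'(0)=I.
\end{equation}
The set $D$ is pseudoconvex by item {\bf iii} of Proposition~\ref{pr:oka}. Put $H(x):=F'(x)^{-1}F(x)$ under the test (A) and $H:=F$ under the test (R). In Lemmas \ref{le:basin}--\ref{le:both} we use only the following facts.
\begin{itemize}
\item[{\bf h1)}] $D\ni0$ is pseudoconvex, $H:D\to\C^n$ is holomorphic, $H(0)=0$ and $H'(0)=I$.
\item[{\bf h2)}] In case (A), $J(x):=I$. In case (R), $J(x):=H'(x)$, and $J(x)$ is invertible on $D$.
\item[{\bf h3)}] The method may pass from $x\in D$ to $y$ if and only if
\[
\|H(x)+J(x)(y-x)\|\le\theta\|H(x)\|.
\]
\end{itemize}
We call such a point $y$ a \emph{successor} of $x$. Let $T(x):=x-J(x)^{-1}H(x)$ be the exact iteration. The successors of $x$ are the points $T(x)+J(x)^{-1}z$ with $\|z\|\le\theta\|H(x)\|$. By the Hahn--Banach theorem, they are exactly the points
\[
T_E(x):=T(x)+J(x)^{-1}EH(x),\qquad E\in\mathcal E:=\{E\in\C^{n\times n}:\|E\|\le\theta\}.
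\]
Each $T_E$ is holomorphic on $D$.

\begin{lemma}\label{le:basin}
The following statements hold.
\begin{itemize}
\item[{\bf i)}] $U$ is a pseudoconvex open set containing $0$. It contains all successors of its points, and $H$ has no zero in $U\setminus\{0\}$.
\item[{\bf ii)}] The sequences starting in a compact subset of $U$ are uniformly bounded and converge to $0$ uniformly.
\item[{\bf iii)}] For every $t<\rho$ there is $M>0$ such that, when $D$ is replaced by $D\cap B(0,M)$, the convergence radius is finite and at least $t$.
\end{itemize}
\end{lemma}
\begin{proof}
We have $T_E(x)=Ex+O(\|x\|^2)$ uniformly in $E\in\mathcal E$. So there is a ball $U_0=B(0,t_0)\subset D$ on which $\|T_E(x)\|\le\frac{1+\theta}2\|x\|$ for all $E\in\mathcal E$. Define
\[
U_{j+1}:=\bigcap_{E\in\mathcal E}\{x\in D:T_E(x)\in U_j\},\qquad j=0,1,\ldots.
\]
These sets are open because $\mathcal E$ is compact. By induction and Proposition~\ref{pr:oka} they are pseudoconvex. Since $U_0\subset U_1$, they increase, and clearly $U_\infty:=\bigcup_jU_j\subset U$.

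Let $x\in D\setminus U_\infty$. Its successors form a compact set which lies in no $U_j$, so one of them is outside $U_\infty$. Repeating this choice, we obtain a sequence that leaves $D$ or never enters $U_0$. Thus $U=U_\infty$, which is open and pseudoconvex. The definition of $U$ shows that it contains the successors of its points. A zero of $H$ is its own successor, so it can belong to $U$ only if it is $0$. This proves item {\bf i}.

A compact subset of $U$ lies in some $U_j$. The points reached from it in at most $j$ steps form a compact set. From step $j$ on, all sequences lie in $U_0$ and contract by the factor $(1+\theta)/2$. This proves item {\bf ii}. For item {\bf iii}, choose $M$ so that all sequences starting in $B[0,t]$ stay in $B(0,M)$.
\end{proof}

The next lemma turns the existence of one bad initial point into a bound for $H$ on every complex line through the solution.

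\begin{lemma}\label{le:mean}
Assume that $\rho<\infty$ and let $\|v\|=1$. Define
\[
m(t):=\frac1{2\pi}\int_0^{2\pi}\log\frac{\|H(te^{i\varphi}v)\|}{t}\,d\varphi .
\]
If $\zeta v\in U$ for all $|\zeta|\le t$, then $\theta t\le\rho$. Moreover, $m(t)\le\log(1/\theta)$ for $0<t<\rho$.
\end{lemma}
\begin{proof}
Since $U$ is open, there is a unit vector $w$ with $\rho w\notin U$. The set
\[
W:=\{(x,\lambda)\in U\times\C:\ T(x)+\lambda J(x)^{-1}w\in U\}
\]
is pseudoconvex and contains $U\times\{0\}$. Let $R$ be as in item {\bf iv} of Proposition~\ref{pr:oka}. Then $R(0)=\rho$. Since $U$ contains the successors of its points, $R(x)\ge\theta\|H(x)\|$ on $U$. If the disc $\{\zeta v:|\zeta|\le t\}$ lies in $U$, the mean value inequality for $-\log R$ gives
\begin{equation}\label{eq:mean}
\log(\theta t)+m(t)\le\frac1{2\pi}\int_0^{2\pi}\log R(te^{i\varphi}v)\,d\varphi\le\log\rho.
\end{equation}
The function $\log\|H(\zeta v)/\zeta\|$ is subharmonic and vanishes at $\zeta=0$. Hence $m$ is nonnegative and nondecreasing. The first statement follows from \eqref{eq:mean} and $m\ge0$. For the second, let $t$ increase to $\rho$ in \eqref{eq:mean} and use the monotonicity of $m$.
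\end{proof}

\subsection{Relationship of the basin with the Taylor coefficients}\label{sec:coef}
We now bound the Taylor coefficients of $H$ in terms of $1/\rho$, using two reductions. First, we may assume that $\rho<\infty$: otherwise we apply the bound to the restricted method in item {\bf iii} of Lemma~\ref{le:basin} and let $t\to\infty$. Second, we may dilate. Replacing $H(x)$ by $H(tx)/t$ and $D$ by $D/t$ preserves {\bf h1}--{\bf h3}, divides $\rho$ by $t$ and multiplies $H_k$ by $t^{k-1}$.

\begin{lemma}\label{le:A}
In case {\rm(A)} there hold
\[
\sup_{\|v\|=1}\|H_2(v)\|\le\frac{16}{\theta\rho},\qquad\gamma_0(H)\le\frac{50}{\theta\rho}.
\]
\end{lemma}
\begin{proof}
We may assume that $\rho=1$. Here $T(x)=x-H(x)=-\sum_{k\ge2}H_k(x)$ on $B(0,1)$. Let $\delta$ be the distance to $\C^n\setminus U$ and let $\eta:=\theta/4$. For $\|x\|\le1/2$, the set $U$ contains both $B(0,1)$ and $B[T(x),\theta\|x-T(x)\|]$. Therefore
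\[
\delta(T(x))\ge\max\left\{1-\|T(x)\|,\ \theta\left(\|T(x)\|-\tfrac12\right)\right\}\ge\eta\max\{1,\|T(x)\|\}.
\]
To obtain the last inequality, use the first term if $\|T(x)\|\le3/4$ and the second otherwise.

Fix a unit vector $v$. By Oka's lemma $-\log\delta\circ T$ is plurisubharmonic on $U$, and it vanishes at $0$. So the mean of $\log\delta(T(zv/2))$ over $|z|=1$ is at most $0$. Consider
\[
\psi(z):=\frac{T(zv/2)}{z^2}=-\sum_{k\ge2}2^{-k}H_k(v)z^{k-2}.
\]
We have shown that the mean of $\log\max\{1,\|\psi\|\}$ over the unit circle is at most $\log(1/\eta)$. Since $\log\|\psi\|$ is subharmonic and the Poisson kernel is at most $(1+|z|)/(1-|z|)$, we obtain
\[
\|\psi(z)\|\le\eta^{-(1+|z|)/(1-|z|)},\qquad z\in\mathbb D.
\]
Taking $z=0$ gives $\|H_2(v)\|\le16/\theta$. On the circle $|z|=\eta$, because $\eta\le1/4$, we have
\[
\|\psi(z)\|\le\eta^{-1}\eta^{-2\eta/(1-\eta)}\le4^{2/3}\eta^{-1}\le2.52\,\eta^{-1}.
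\]
Cauchy's estimates now give $\|H_k(v)\|\le5.04\,(8/\theta)^{k-1}$. By \eqref{eq:pol} we conclude that $\|H_2\|\le32/\theta$, and that $\|H_k\|^{1/(k-1)}\le8e\sqrt{5.04}/\theta<50/\theta$ for $k\ge3$.
\end{proof}

This argument does not apply in case (R), where the successors do not form a ball. It also does not detect the factor $1-\theta$. For both purposes we write $H$, on a complex line, as a scalar function times a bounded vector function $h$. The next lemma shows that the forcing term absorbs the variation of $h$.

\begin{lemma}\label{le:absorb}
Let $h:\mathbb D\to\C^n$ be holomorphic, with $\|h(0)\|=1$ and $\|h\|\le1/\theta$. Put $\tau:=\theta^2/8$. Let $0<|\zeta|\le\tau$, and let $d$ be either $h'(\zeta)$ or $(h(\zeta)-h(0))/\zeta$. Then
\[
\|a\,h(\zeta)+b\,d\|\le\theta\|h(\zeta)\|\qquad\text{whenever}\quad|a|\le\theta^2,\ \ |b|\le2\tau.
\]
\end{lemma}
\begin{proof}
Let $\mu:=\theta\|h(\zeta)\|\le1$, and note that $\tau/(1-\tau)\le\theta^2/7$. Apply Proposition~\ref{pr:sp} to $\theta\,\ell\circ h$, with $\ell$ norming for $h(0)$. We get $\mu\ge\theta-\theta^2(1-\theta^2)/7$, and hence
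\[
\mu\ge\frac{6\theta}7,\qquad1-\mu^2\le2(1-\mu)\le\frac{18\epsilon}7.
\]
Now let $\ell$ be any functional of norm one and let $g:=\theta\,\ell\circ h$, so that $|g(\zeta)|\le\mu$. Proposition~\ref{pr:sp} gives $\theta|\ell(d)|\le(1-|g(\zeta)|^2)/(1-\tau)$. As $t\mapsto t+\frac27(1-t^2)$ is increasing on $[0,1]$,
\begin{align*}
\theta\,|\ell(ah(\zeta)+bd)|&\le\theta^2\left(|g(\zeta)|+\tfrac27(1-|g(\zeta)|^2)\right)
\le\theta^2\left(\mu+\tfrac27(1-\mu^2)\right)\\
&\le\theta^2\mu+\tfrac{36}{49}\theta^2\epsilon\le\theta^2\mu+\theta\epsilon\mu=\theta\mu.
\end{align*}
Divide by $\theta$ and take the supremum over $\ell$.
\end{proof}

\begin{lemma}\label{le:both}
In both cases {\rm(A)} and {\rm(R)} there holds
\[
\gamma_\theta(H)\le\frac{1400\,\Lambda}{\theta^2\rho}.
\]
\end{lemma}
\begin{proof}
By the two reductions, it suffices to prove that $\gamma_\theta(H)\le1400\Lambda/\theta^2$ whenever $1<\rho<\infty$. Fix a unit vector $v$ and let $\tau=\theta^2/8$.

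\emph{Step 1: factorization.} The function $\log\|H(\zeta v)\|$ is continuous on the unit circle, by item {\bf i} of Lemma~\ref{le:basin}. Choose $u$ holomorphic on $\mathbb D$, with $u(0)=0$, such that $\operatorname{Re}u+m(1)$ is its Poisson integral. By subharmonicity, $\log\|H(\zeta v)/\zeta\|\le\operatorname{Re}u(\zeta)+m(1)$ on $\mathbb D$. Lemma~\ref{le:mean} gives $m(1)\le\log(1/\theta)$. Hence
\begin{equation}\label{eq:fact}
H(\zeta v)=\zeta e^{u(\zeta)}h(\zeta),\qquad h(0)=v,\qquad\|h\|\le1/\theta\ \text{ on }\mathbb D,
\end{equation}
with $h$ holomorphic.

\emph{Step 2: a point without predecessor.} There is $\omega$, with $0<|\omega|\le\tau$, such that $\omega v$ is not a successor of any $\zeta v$ with $0<|\zeta|\le\tau$. Otherwise we could go backwards from $\tau v$ indefinitely within this punctured disc. For every $j$ we would obtain a sequence that starts in $B[0,\tau]\subset U$ and whose $j$-th term is $\tau v$. This contradicts item {\bf ii} of Lemma~\ref{le:basin}.

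\emph{Step 3: a function without zeros.} Define $p:=e^{-u}$ in case (A) and $p(\zeta):=1+\zeta u'(\zeta)$ in case (R). In both cases $p(0)=1$. We have $J(\zeta v)v=v=h(0)$ in case (A), and $J(\zeta v)v=\frac{d}{d\zeta}H(\zeta v)$ in case (R). So \eqref{eq:fact} yields, for $0<|\zeta|\le\tau$,
\[
H(\zeta v)+J(\zeta v)(\omega v-\zeta v)=\zeta e^{u(\zeta)}\big(a\,h(\zeta)+b\,d\big),\qquad a:=1+\frac{(\omega-\zeta)p(\zeta)}\zeta,
\]
where
\[
b=\zeta(1-a),\ \ d=\frac{h(\zeta)-h(0)}\zeta\ \text{ in case (A)},\qquad b=\omega-\zeta,\ \ d=h'(\zeta)\ \text{ in case (R)}.
\]
If $|a|\le\theta^2$, then $|b|\le2\tau$ in both cases. Lemma~\ref{le:absorb} and {\bf h3} would then make $\omega v$ a successor of $\zeta v$. Thus $|a|>\theta^2$ for all $0<|\zeta|\le\tau$. The holomorphic function
\begin{equation}\label{eq:q}
q(\zeta):=\frac{\zeta a}\omega=1+\left(1-\frac\zeta\omega\right)(p(\zeta)-1)
\end{equation}
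satisfies $q(0)=1$. So it has no zero in $|\zeta|\le\tau$, and $|q|\ge\theta^2$ on $|\zeta|=\tau$.

\emph{Step 4: the scalar factor.} Take the branch of $\log q$ that vanishes at $0$. By the maximum principle, $\operatorname{Re}(-\log q)\le2\log(1/\theta)\le2\epsilon\Lambda$ on $|\zeta|\le\tau$. Put $s:=\tau/(7\Lambda)$. For $|\zeta|\le s$, the Borel--Carath\'eodory inequality gives
\[
|\log q(\zeta)|\le\frac{4\epsilon\Lambda|\zeta|}{\tau-|\zeta|}\le\frac{2\epsilon}3,\qquad\text{hence}\qquad|q(\zeta)-1|\le e^{2\epsilon/3}-1\le\epsilon.
\]
We claim that
\begin{equation}\label{eq:p}
|p(\zeta)-1|\le\frac{\epsilon|\zeta|}{s-|\zeta|},\qquad|\zeta|<s.
\end{equation}
By \eqref{eq:q}, $p-1=\omega(q-1)/(\omega-\zeta)$. If $|\omega|\ge s$, the claim follows from the Schwarz inequality $|q-1|\le\epsilon|\zeta|/s$. If $|\omega|<s$, then $q-1$ vanishes at $0$ and at $\omega$. Dividing by the two Blaschke factors of the disc $|\zeta|<s$, we get
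\[
|q(\zeta)-1|\le\frac{\epsilon|\zeta|\,|\zeta-\omega|}{|s^2-\bar\omega\zeta|},
\]
which again gives \eqref{eq:p}.

Let $s_1:=s/3=\theta^2/(168\Lambda)$ and $|\zeta|\le s_1$. In case (A), \eqref{eq:p} gives $|e^{-u}-1|\le\epsilon/2$. In case (R) it gives $|u'|\le3\epsilon/(2s)$, and so $|u|\le\epsilon/2$. In both cases $|e^{u}-1|\le\epsilon$.

\emph{Step 5: the coefficients.} Let $\ell$ be norming for $v$. For $|\zeta|\le s_1$, Proposition~\ref{pr:sp} applied to $\theta\,\ell\circ h$ gives
\[
|\ell(h(\zeta))-1|\le\frac{1-\theta^2}\theta\,\frac{s_1}{1-s_1}\le\frac{2\epsilon}{167}.
\]
Combining this with \eqref{eq:fact} and Step 4, we obtain
\[
\Big|\sum_{k\ge2}\ell(H_k(v))\zeta^{k-1}\Big|=|e^{u(\zeta)}\ell(h(\zeta))-1|\le\epsilon+\frac{4\epsilon}{167}\le1.03\,\epsilon,\qquad|\zeta|\le s_1.
\]
By Cauchy's estimates, $|\ell(H_k(v))|\le1.03\,\epsilon\,s_1^{1-k}$. Since $v$ and $\ell$ are arbitrary, \eqref{eq:num} gives $\|H_k\|\le1.03\,\epsilon\,(8/s_1)^{k-1}$. Therefore $\gamma_\theta(H)\le8.24/s_1<1400\Lambda/\theta^2$.
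\end{proof}

\begin{corollary}\label{co:A}
In case {\rm(A)} there holds $\gamma_\theta(H)\le1500/(\theta\rho)$.
\end{corollary}
\begin{proof}
If $\theta\le29/30$, use $\gamma_\theta(H)\le30\gamma_0(H)$ and Lemma~\ref{le:A}. Otherwise use Lemma~\ref{le:both} and $1400\Lambda/\theta\le1400\,(30/29)^2<1500$.
\end{proof}

Under the test (A) it remains to pass from the Newton step to the operator.

\begin{lemma}\label{le:HF}
Assume \eqref{eq:norm} and let $H(x)=F'(x)^{-1}F(x)$. Then $F_2=-H_2$, and $\gamma_\theta(F)\le2\gamma_\theta(H)$ for every $0\le\theta<1$.
\end{lemma}
\begin{proof}
Comparing the terms of degree $k$ in $F'(x)H(x)=F(x)$, we get
\[
(k-1)F_k(x)=-\sum_{i=1}^{k-1}F_i'(x)H_{k-i+1}(x).
\]
In particular, $F_2=-H_2$. Symmetrization does not increase the norm of a multilinear map, so the $i$-th term has norm at most $i\|F_i\|\|H_{k-i+1}\|$. Put $g:=\gamma_\theta(H)$. If $\|F_i\|\le(2g)^{i-1}$ for all $i<k$, as is the case for $i=1$, then
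\[
\|F_k\|\le\sum_{i=1}^{k-1}(2g)^{i-1}\,\epsilon\,g^{k-i}\le\epsilon\,(2g)^{k-1}.
\]
Since $\epsilon\le1$, the statement follows by induction.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}\label{sec:proof}
\begin{proof}
We assume \eqref{eq:norm}. Clearly $\rho\le\kappa$. The other upper bounds in item {\bf i} follow from Lemma~\ref{le:A}, Corollary~\ref{co:A} and Lemma~\ref{le:HF}. The upper bound in item {\bf ii} is Lemma~\ref{le:both} with $H=F$. Item {\bf iii} is trivial if $\rho=\infty$, and otherwise follows from Lemma~\ref{le:mean} applied to smaller closed discs.

The lower bounds follow from the usual one-step estimate, as in \cite{FG}. Let $\|x\|<\min\{\kappa,1/(6\gamma_\theta)\}$. Since $\|F_k\|\|x\|^{k-1}\le\epsilon\,6^{1-k}$ for $k\ge2$, summing the Taylor series gives
\[
\|F(x)-x\|\le\frac\epsilon5\|x\|,\qquad\|F'(x)-I\|\le\frac{11\epsilon}{25},\qquad\|F'(x)x-F(x)\|\le\frac{6\epsilon}{25}\|x\|.
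\]
So $x\in D$ and $\|F'(x)^{-1}\|\le(1-11\epsilon/25)^{-1}$. The Newton iterate $T(x)=F'(x)^{-1}(F'(x)x-F(x))$ therefore satisfies $\|T(x)\|\le3\epsilon\|x\|/7$. Let $y$ be a successor of $x$. Under the test (A),
\[
\|y\|\le(1+\theta)\|T(x)\|+\theta\|x\|\le(1-\epsilon/7)\|x\|.
\]
Under the test (R),
\[
\|y\|\le\|F'(x)^{-1}\|\big(\|F'(x)x-F(x)\|+\theta\|F(x)\|\big)\le\frac{1-14\epsilon/25}{1-11\epsilon/25}\|x\|.
\]
Both factors are less than one. Thus all sequences starting in this ball stay in it and converge to $0$.
\end{proof}

The first example below shows that the order $1/\theta$ in item {\bf i} is sharp, and that item {\bf ii} needs a factor at least as large.

\begin{example}\label{ex:shear}
Let $F$ be the operator \eqref{eq:shear}, with the maximum norm, and let $\theta\le1/16$. Then $\gamma=1$ and $\gamma_\theta=1/(1-\theta)$. We claim that $\rho\ge1/(16\theta)$ under both tests. Let
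\[
Q_t:=\{z:|z_1|\le t,\ |z_2|\le7t^2\},
\]
and take $z\in Q_t$ with $1/8\le t\le1/(16\theta)$. We have $H(z)=(z_1,z_2\mp z_1^2)$, so $\|H(z)\|\le8t^2$. A successor of $z$ has the form $(e_1,z_1^2+e_2)$ under (A), and $(e_1,z_1^2+e_2-2z_1e_1)$ under (R), where $|e_1|,|e_2|\le8\theta t^2\le\min\{t/2,t^2/2\}$. Its coordinates are bounded by $t/2$ and $3t^2$, so it lies in $Q_{3t/4}$. Hence every sequence starting in $Q_{1/(16\theta)}$ reaches $Q_{1/8}\subset B[0,1/8]$, and this ball lies in $U$ by Theorem~\ref{th:main}. As $Q_t\supset B[0,t]$ for $t\ge1$, the claim follows.
\end{example}

\begin{example}\label{ex:real}
Let $F(x)=x+x^3$ on $\C$. Then $\gamma=1$ and $\gamma_\theta=(1-\theta)^{-1/2}$. As $\theta\to1$, the radius has order $\sqrt{1-\theta}$, whereas the lower bound in \eqref{eq:intro} has order $1-\theta$. This is the reason for introducing $\gamma_\theta$.

If only real initial points and residuals are allowed, then $x_{k+1}=(1-(1+e_k)c_k)x_k$, with $|e_k|\le\theta$ and $c_k=(1+x_k^2)/(1+3x_k^2)\in(1/3,1]$. Every such sequence converges to $0$. So the upper bounds of Theorem~\ref{th:main} fail over the real numbers.
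\end{example}

\section{Special cases}\label{sec:special}
We now give converses to the convergence theorems of \cite{FG}, which apply to our operators once $\C^n$ is identified with $\R^{2n}$. Unless stated otherwise, $F$, $x_*$, $\theta$ and $\kappa$ are as in Theorem~\ref{th:main}, and the test is (A).

\subsection{Converse result for the majorant condition}
A \emph{majorant function} in the sense of \cite{FG} is a continuously differentiable $f:[0,R)\to\R$, with $f(0)=0$, $f'(0)=-1$ and $f'$ convex and strictly increasing, such that
\begin{equation}\label{eq:maj}
\left\|F'(x_*)^{-1}\left[F'(x)-F'(x_*+\lambda(x-x_*))\right]\right\|\le f'(\|x-x_*\|)-f'(\lambda\|x-x_*\|)
\end{equation}
for $\lambda\in[0,1]$ and $\|x-x_*\|<\min\{\kappa,R\}$. For the test (A), the main theorem of \cite{FG} states that $\rho\ge\sigma_f$, where
\[
\sigma_f:=\min\left\{\kappa,\ \sup\left\{t\in(0,R):\ f'(t)<0,\ (1+\theta)\left(\frac{f(t)}{tf'(t)}-1\right)+\theta<1\right\}\right\}.
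\]

\begin{theorem}\label{th:maj}
If $\gamma>0$, then $f(t):=(1-\theta)\gamma_\theta t^2/(1-\gamma_\theta t)-t$ is a majorant function on $[0,1/\gamma_\theta)$, and
\[
\sigma_f\le\rho\le\frac{18000}\theta\,\sigma_f.
\]
\end{theorem}
\begin{proof}
Assume \eqref{eq:norm}. We have $f(t)=-t+\epsilon\sum_{k\ge2}\gamma_\theta^{k-1}t^k$, so $f'$ is convex and strictly increasing. The left side of \eqref{eq:maj} is at most $\sum_{k\ge2}k\|F_k\|(1-\lambda^{k-1})\|x\|^{k-1}$, which proves \eqref{eq:maj}. If $0<\gamma_\theta t\le1/6$, then $f'(t)\le-14/25$ and $tf'(t)-f(t)\le6\epsilon t/25$. Hence $f(t)/(tf'(t))-1\le3\epsilon/7$, and so $\sigma_f\ge\min\{\kappa,1/(6\gamma_\theta)\}$. Now apply item {\bf i} of Theorem~\ref{th:main}.
\end{proof}

For quadratic equations the Lipschitz constant itself determines the radius.

\begin{theorem}
Let $F:\C^n\to\C^n$ be a polynomial operator of degree two, and let $K:=\|F'(x_*)^{-1}F''\|$ be the affine invariant Lipschitz constant of $F'$. Then
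\[
\frac{2(1-\theta)}{(3-\theta)K}\le\rho\le\frac{64}{\theta K}.
\]
\end{theorem}
\begin{proof}
The lower bound is $\sigma_f$ for $f(t)=Kt^2/2-t$, as computed in \cite{FG}. Under \eqref{eq:norm}, Lemma~\ref{le:HF} gives $K=2\|H_2\|$. By Lemma~\ref{le:A} and \eqref{eq:pol}, $\|H_2\|\le32/(\theta\rho)$.
\end{proof}

\subsection{Converse result for Smale's condition}
Recall that $x_0$ is an \emph{approximate zero} if its exact Newton sequence satisfies $\|x_k-x_*\|\le2^{1-2^k}\|x_0-x_*\|$ for all $k$. Convergence of the inexact method at an arbitrary speed, from the points of a single disc, forces this property on a ball.

\begin{theorem}
Let $\|v\|=1$, and suppose that $x_*+\zeta v\in U$ for all $|\zeta|<t$. Then $\gamma\le100/(\theta^2t)$, and every point of $B(x_*,\theta^2t/600)$ is an approximate zero. If $U$ contains a whole complex line through $x_*$, then $\Omega=\C^n$ and $F$ is affine.
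\end{theorem}
\begin{proof}
Items {\bf iii} and {\bf i} of Theorem~\ref{th:main} give $\kappa\ge\rho\ge\theta t$ and $\gamma\le100/(\theta^2t)$. Thus the stated ball lies in $\Omega$, and its points satisfy $\gamma\|x_0-x_*\|\le1/6$. By the $\gamma$-theorem \cite[Chapter 8]{BCSS}, the condition $\gamma\|x_0-x_*\|\le(3-\sqrt7)/2$ suffices for $x_0$ to be an approximate zero, and $1/6<(3-\sqrt7)/2$. For the last statement, let $t\to\infty$ to get $\kappa=\infty$ and $\gamma=0$.
\end{proof}

\subsection{Converse result for the Nesterov--Nemirovskii condition}
Self-concordance \cite{NN} guarantees convergence on Dikin ellipsoids of a fixed radius. It is also necessary for convergence on the complex ellipsoids.

\begin{theorem}
Let $g$ be holomorphic on a pseudoconvex open set $\Omega$. Suppose that $g$ is real valued, with positive definite Hessian, on an open convex set $C\subset\R^n$ contained in $\Omega$. For $z\in C$, give $\C^n$ the norm $\|h\|_z:=(g''(z)[h,\bar h])^{1/2}$. Suppose that for every $z\in C$ the method for $g'(x)-g'(z)=0$, with the test {\rm(A)} in this norm, has convergence radius at least $t>0$ at $z$. Then
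\[
|g'''(z)[h,h,h]|\le\frac{32}{\theta t}\,(g''(z)[h,h])^{3/2},\qquad z\in C,\ h\in\R^n.
\]
\end{theorem}
\begin{proof}
Lemmas \ref{le:A} and \ref{le:HF} give $\|g''(z)^{-1}g'''(z)[h,h]\|_z\le32\|h\|_z^2/(\theta t)$. Take the inner product with $h$ and use the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Preconditioners and Newton-like methods}
The norm $\|\cdot\|_*$ has been regarded as a drawback of the result of \cite{DES}; see \cite{M99,FG}. Item {\bf iii} of Theorem~\ref{th:main} lets us return to the original norm.

\begin{corollary}
Under the test {\rm(R)}, let $\rho_*$ be the radius in the norm $\|\cdot\|_*$, which is estimated in item {\bf ii} of Theorem~\ref{th:main}. The radius $\rho$ in the original norm satisfies
\[
\rho_*\le\|F'(x_*)\|\,\rho\le\rho_*/\theta.
\]
\end{corollary}
\begin{proof}
The first inequality follows from $\|y\|_*\le\|F'(x_*)\|\|y\|$. Choose $y\ne0$ for which equality holds. Then $U$ contains a disc in the direction $y$ whose radius in $\|\cdot\|_*$ is $\|F'(x_*)\|\rho$, and item {\bf iii} applies.
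\end{proof}

Next we consider the variable preconditioners of \cite{M99,FG}.

\begin{corollary}
Let the residuals be subject to $\|P_kr_k\|\le\theta_k\|P_kF(x_k)\|$, where $P_k$ and $\theta_k$ are chosen by any rule such that
\[
\theta_k\ge\theta>0,\qquad\theta_k\operatorname{cond}(P_kF'(x_k))\le\vartheta<1.
\]
Here $\operatorname{cond}(M)=\|M\|\|M^{-1}\|$. Then the convergence radius of this method lies between $\min\{\kappa,(1-\vartheta)/(6\gamma)\}$ and $\min\{\kappa,100\vartheta/(\theta^2\gamma)\}$.
\end{corollary}
\begin{proof}
Let $c_k:=\operatorname{cond}(P_kF'(x_k))\le\vartheta/\theta$. When $F(x_k)\ne0$, each of the ratios
\[
\frac{\|P_kr_k\|}{\|P_kF(x_k)\|},\qquad\frac{\|F'(x_k)^{-1}r_k\|}{\|F'(x_k)^{-1}F(x_k)\|}
\]
is at most $c_k$ times the other. So every admissible residual passes the test (A) with forcing term $\vartheta$. Conversely, every residual that passes the test (A) with forcing term $\theta^2/\vartheta$ is admissible. Apply item {\bf i} of Theorem~\ref{th:main} with these two forcing terms.
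\end{proof}

Finally, Corollary~\ref{co:A} does not require $H$ to be a Newton step. It therefore covers the Newton-like methods $T(x)=x-B(x)^{-1}F(x)$, with $B$ holomorphic and $B(x_*)=F'(x_*)$, as well as the methods of Chebyshev and Halley.

\begin{theorem}
Let $D\subseteq\C^n$ be pseudoconvex and let $T:D\to\C^n$ be holomorphic, with $T(x_*)=x_*$ and $T'(x_*)=0$. Let $\kappa$ be the distance from $x_*$ to $\C^n\setminus D$, and put $\Gamma:=\gamma_\theta(T(x_*+\cdot))$. Then the convergence radius of the method
\[
\|x_{k+1}-T(x_k)\|\le\theta\|T(x_k)-x_k\|
\]
satisfies
\[
\min\left\{\kappa,\frac1{3\Gamma}\right\}\le\rho\le\min\left\{\kappa,\frac{1500}{\theta\,\Gamma}\right\}.
\]
\end{theorem}
\begin{proof}
Let $x_*=0$. The upper bound is Corollary~\ref{co:A} for $H(x)=x-T(x)$. If $\|x\|<\min\{\kappa,1/(3\Gamma)\}$, the Taylor series gives $\|T(x)\|\le\epsilon\|x\|/2$. So every successor of $x$ has norm at most $(\theta+(1+\theta)\epsilon/2)\|x\|=(1-\epsilon^2/2)\|x\|$.
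\end{proof}

\section{Final remarks}\label{sec:final}
The local theory of Newton-like methods proves convergence by showing that one step reduces the error. Such an argument ignores sequences that move away from the solution and then return. Theorems \ref{th:main} and \ref{th:maj} show that, for analytic equations and a positive forcing term, this costs only a bounded factor in the radius. In particular, the global convergence of the exact method on triangular systems such as \eqref{eq:shear} does not survive any fixed relative error.

We have not optimized the numerical constants. Under the test (A) the order of the gap in $\theta$ is sharp. Under the test (R), as $\theta\to0$, we have only located it between $1/\theta$ and $\theta^{-2}\log(1/\theta)$.

The upper bounds require complex initial points and residuals, by Example~\ref{ex:real}. That example is cubic. We do not know whether a converse with constants independent of the dimension holds for real quadratic systems.

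\end{document}
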